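\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Di}{\mathbb{D}_i}
\newcommand{\DT}{\mathbb{D}_T}

\title{Stochastic Perron for Stochastic Target Problems:\\
A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

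\begin{document}
\maketitle

\begin{abstract}
We give a short proof, without any change of measure, of the interior viscosity property of the stochastic Perron envelopes that Bayraktar and Li introduced for target problems with jumps and unbounded controls. Their theorem is false as printed. We prove it under two further conditions: the Lipschitz feedback controls used in the construction are admissible, and the drift grows at most quadratically in the volatility mismatch. Examples show that neither condition can be dropped and that no higher power will do. Both conditions hold where they are needed if the admissible controls are the bounded ones, each with its own bound. The same is true of the target problems that come from standard stochastic control with square-integrable controls.
\end{abstract}

\section{Introduction}

A stochastic target problem asks for the least initial value from which a controlled process can be steered into a given set with probability one. Soner and Touzi \cite{ST1,ST2} related this value to a Hamilton--Jacobi--Bellman (HJB) equation through a geometric dynamic programming principle. Jumps were added in \cite{B,M}, and unbounded controls in \cite{BET,M}.

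Bayraktar and Li \cite{BL} treated the model of \cite{M} by the stochastic Perron method of Bayraktar and S\^{\i}rbu \cite{BS}. They enclose the value function between two envelopes $u^-\le u^+$. Their main theorem \cite[Theorem 3.1]{BL} states that, before the terminal time, $u^+$ is a viscosity sub-solution and $u^-$ is a viscosity super-solution of a relaxed HJB equation. The second assertion is the harder one. Its proof rests on a Dol\'eans-Dade exponential that tilts both the Brownian motion and the jump intensities, in a different way in each of three regimes. The sequel \cite{BL2} refers back to that proof, and we know of no shorter one.

Our aim is to simplify the proof. The statement has to be corrected first, because \emph{both halves of the theorem are false as printed} (Examples \ref{ex:D} and \ref{ex:A}). We prove the sub-solution half under Condition (A), which says that the feedback controls used in the construction are admissible. This is asserted without proof in \cite{BL}. We prove the super-solution half under Condition (D), a local, one-sided, quadratic bound on the drift in terms of the volatility mismatch. It takes the place of the martingale property of the exponential, which the argument in \cite{BL} needs and does not check. We also read the constraint on each type of jump with respect to its own intensity measure (Remark \ref{rem:conv}). Neither condition has to be assumed when the admissible controls are the bounded ones, with an arbitrary control set, or in the application to stochastic control that motivates \cite{BL}.

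Three observations shorten the proof.
\begin{enumerate}
\item Read backwards, the definition of a stochastic sub-solution $w$ says that a process which surely ends above $w$ has been above $w$ all along. This forces the control to satisfy the jump constraint of the HJB equation. The intensities need no tilting, and the jumps need no a priori bound.
\item A high power of the shortfall below the test function, multiplied by a deterministic exponential, is then a bounded sub-martingale. So the Brownian motion needs no tilting either.
\item The regions between a shifted test function and the semi-solutions form a directed family of compact sets that shrinks to a point. This replaces the monotone sequences and Dini arguments of \cite{BL}, and leaves a single stopping time in each half of the proof.
\end{enumerate}

The semi-solutions, the plan of gluing a perturbed test function to one of them, and the use of feedback controls come from \cite{BS,BLgames,BL}. The backward reading in the first observation is the analogue of the easy half of the geometric dynamic programming principle \cite{ST1}. For continuous processes, Bouchard, Moreau and Nutz \cite[Lemma 3.5]{BMN} pointed out that the martingale property of the density had been overlooked in the literature. Bouchard and Nutz \cite[(2.3)]{BN} secure it by a linear bound on the drift in terms of the volatility. Quadratic bounds close to (D) appear in the study of boundary values under state constraints, in Bouchard, Elie and Imbert \cite[Assumption 3.4]{BEI} and in Bayraktar, Ding and Ekren \cite[Assumption 2.4]{BDE}. The latter paper exploits its bound with a test function that is quadratic in the surplus. Absorbing a quadratic drift by a convex change of variable is also standard for backward equations \cite{K}.

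Section \ref{sec:setup} describes the model and the two conditions. Section \ref{sec:interior} contains the main result, Theorem \ref{thm:main}, and its complete proof. Section \ref{sec:boundary} applies the same lemmas to $u^\pm(T,\cdot)$, and Section \ref{sec:control} treats stochastic control. The counterexamples are in the Appendix. We do not reprove the results of \cite[Sections 4 and 5]{BL}, which involve the limits $u^\pm(T-,\cdot)$; Example \ref{ex:T} shows the obstacle.

\section{The Setup}\label{sec:setup}

Put $\D=[0,T]\times\R^d$, $\Di=[0,T[\,\times\R^d$ and $\DT=\{T\}\times\R^d$. Open sets and balls in $\D\times\R^k$ are understood in the relative sense, and $C(\D)$ carries the topology of uniform convergence on compact sets. Relations between random variables hold almost surely.

Let $W$ be a $d$-dimensional Brownian motion and let $\lambda_1,\dots,\lambda_I$ be point processes with marks in a Borel set $E\subset\R$, all independent. Let $\mathbb F^t=(\mathcal F^t_s)$ be the augmented filtration of their increments after $t$, and let $\mathcal T_t$ be the set of its stopping times with values in $[t,T]$.

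\begin{assumption}\label{as:jumps}
Each $\lambda_i$ has intensity $m_i(de)ds$, and $\hat m:=\sum_i m_i$ has finite mass $c:=\hat m(E)$.
\end{assumption}

The $\lambda_i$ are thus independent Poisson random measures, and the process $\Lambda$ that counts all their atoms is a Poisson process of rate $c$. In particular, the atoms are finite in number and occur at distinct times.

The control set is $U=U_1\times\mathbb L^2(E,\hat m;\R^n)$, where $U_1\subset\R^q$. For $v=(v_1,v_2)\in U$ write $\|v\|=|v_1|+\|v_2\|_{\mathbb L^2}$ and $v(e)=(v_1,v_2(e))$. Let $\Uc^t_0$ be the set of $\mathbb F^t$-predictable $U$-valued processes $\nu$ with $\EE\int_t^T\|\nu(s)\|^2ds<\infty$. Maps with values in $\mathbb L^2$ are always taken in a version that is jointly measurable with $e$. The state $Z=(X,Y)$ starts from $(x,y)\in\R^d\times\R$ at time $t$ and follows
\begin{equation}\label{eq:sde}
\begin{aligned}
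dX&=\mu_X(s,X,\nu)ds+\sigma_X(s,X,\nu)dW+\sum_i\int_E\beta_i(s,X(s-),\nu(s)(e),e)\lambda_i(ds,de),\\
dY&=\mu_Y(s,Z,\nu)ds+\sigma_Y^\top(s,Z,\nu)dW+\sum_i\int_E b_i(s,Z(s-),\nu(s)(e),e)\lambda_i(ds,de).
\end{aligned}
\end{equation}

\begin{assumption}\label{as:coeff}
The functions $\mu_X,\sigma_X,\mu_Y,\sigma_Y$ are continuous, Lipschitz in the state and locally Lipschitz in $(t,v)$. For some $L$,
\[
|\mu_X|+|\sigma_X|\le L(1+|x|+\|v\|),\qquad |\mu_Y|+|\sigma_Y|\le L(1+|y|+\|v\|).
\]
The functions $\beta_i,b_i$ are Borel. Uniformly in $e$, they are Lipschitz and of linear growth in their other arguments.
\end{assumption}

Equation \eqref{eq:sde} then has a unique c\`adl\`ag strong solution. The class $\Uc^t$ of \emph{admissible} controls may be any nonempty subset of $\Uc_0^t$ that is closed under the concatenations
\[
\nu\otimes_\tau\nu':=\nu\mathbf 1_{[0,\tau]}+\nu'\mathbf 1_{]\tau,T]},\qquad\tau\in\mathcal T_t.
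\]
We have three examples in mind:
\begin{itemize}
\item $\Uc^t_0$ itself;
\item the class $\Uc^t_\infty$ of controls for which $\|\nu\|$ is bounded by a constant depending on $\nu$;
\item the class $\Uc^t_{\rm BL}$ used in \cite{BL}. It consists of those $\nu$ for which, given a compact $C\subset\R^{d+1}$, the jump $\sum_i\int_E b_i(\tau,z,\nu(\tau)(e),e)\lambda_i(\{\tau\},de)$ is bounded uniformly in $z\in C$ and $\tau\in\mathcal T_t$.
\end{itemize}
Given a measurable $g:\R^d\to\R$ of polynomial growth, the value function is
\[
u(t,x):=\inf\{y:\ Y(T)\ge g(X(T))\text{ for some }\nu\in\Uc^t\}.
\]

\subsection{The Hamilton--Jacobi--Bellman Equation}

For $\Theta=(t,x,y,p,A)\in\D\times\R\times\R^d\times\R^{d\times d}$, $\psi\in C(\D)$ and $v\in U$, let
\begin{align*}
F^v(\Theta)&:=\mu_Y(t,x,y,v)-\mu_X^\top(t,x,v)p-\tfrac12\mathrm{Tr}[\sigma_X\sigma_X^\top(t,x,v)A],\\
N^v(\Theta)&:=\sigma_Y(t,x,y,v)-\sigma_X^\top(t,x,v)p,\\
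J_i^{v,e}(\Theta,\psi)&:=b_i(t,x,y,v(e),e)-\psi(t,x+\beta_i(t,x,v(e),e))+\psi(t,x).
\end{align*}
We call $N^v$ the volatility mismatch. For $\eps\in[0,\infty]$ and $\eta\in\R$, let
\begin{align*}
\Nc_{\eps,\eta}(\Theta,\psi)&:=\{v\in U:\ |N^v(\Theta)|\le\eps,\ J_i^{v,e}(\Theta,\psi)\ge\eta\text{ for all $i$ and $m_i$-a.e. }e\},\\
H_{\eps,\eta}(\Theta,\psi)&:=\sup\{F^v(\Theta):\ v\in\Nc_{\eps,\eta}(\Theta,\psi)\},\qquad\sup\emptyset=-\infty.
\end{align*}
The set $\Nc_{\eps,\eta}$ does not depend on $A$. \emph{It is unchanged when a function of $t$ alone is added to $\psi$}, and we use this freely. Define $H^*(\Theta,\vp)$ and $H_*(\Theta,\vp)$ as the upper and lower limits of $H_{\eps,\eta}(\Theta',\psi)$ as $(\eps,\eta,\Theta',\psi)\to(0,0,\Theta,\vp)$.

For $\psi\in C^{1,2}(\D)$, put $\Theta_\psi(t,x,y):=(t,x,y,D\psi(t,x),D^2\psi(t,x))$. Write $H^*\vp(t,x)$ for $H^*(\Theta_\vp(t,x,\vp(t,x)),\vp)$, and likewise for $H_*$. The two inequalities of interest are
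\begin{align}
-\partial_t\vp+H_*\vp&\le0\quad\text{in }\Di,\label{eq:sub}\\
-\partial_t\vp+H^*\vp&\ge0\quad\text{in }\Di.\label{eq:super}
\end{align}
An upper semi-continuous (USC) function $f$ is a viscosity sub-solution if \eqref{eq:sub} holds at every point of $\Di$ where some $\vp\in C^{1,2}(\D)$ with $\vp\ge f$ on $\Di$ equals $f$. Lower semi-continuous (LSC) super-solutions of \eqref{eq:super} are defined symmetrically.

\begin{remark}\label{rem:conv}
In the limits above, $\eps$ may vanish and $\eta$ may have either sign, as in the proofs of \cite{BL}. In that paper the constraint on $J_i$ is imposed $\hat m$-a.e. This agrees with our definition when the $m_i$ have the same null sets, which is how the hypothesis that they have the same support is used there. We need no hypothesis on the supports. Theorem \ref{thm:main}(i) and its proof are valid with either definition.
\end{remark}

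These operators describe the \emph{gap} $\Gamma(s):=Y(s)-\psi(s,X(s))$, where $\psi\in C^{1,2}(\D)$. By It\^o's formula,
\begin{equation}\label{eq:gap}
d\Gamma=a\,ds+\pi^\top dW+\sum_i\int_EJ_i^{\nu(s),e}\,\lambda_i(ds,de),\qquad a:=F^{\nu(s)}-\partial_t\psi,\quad\pi:=N^{\nu(s)},
\end{equation}
with the operators evaluated at $(\Theta_\psi(s,Z(s-)),\psi)$. The compensation formula \cite[Theorem II.1.8]{JS} states that $\EE\int f\,d\lambda_i=\EE\int f\,m_i(de)ds$ for every predictable $f\ge0$. Let $\tau\le\theta$ be stopping times and let $\eta\le0$. Taking for $f$ the indicator of $\{\tau<s\le\theta,\ J_i^{\nu(s),e}<\eta\}$, we get
\begin{equation}\label{eq:comp}
\text{all jumps of $\Gamma$ on $]\tau,\theta]$ are $\ge\eta$}
\quad\Longleftrightarrow\quad
\nu(s)\in\Nc_{\infty,\eta}\ \ \PP\otimes ds\text{-a.e. on }]\tau,\theta].
\end{equation}

\subsection{Stochastic Semi-Solutions}

The definitions and assumptions of this subsection are those of \cite{BL}.

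\begin{definition}\label{def:semi}
Let $w\in C(\D)$ have polynomial growth in $x$, uniformly in $t$.
\begin{enumerate}
\item We call $w$ a \emph{stochastic super-solution}, and write $w\in\bU^+$, if $w(T,\cdot)\ge g$ and the following holds. For all $(t,x,y)$, $\nu\in\Uc^t$ and $\tau\in\mathcal T_t$, there is $\tilde\nu\in\Uc^t$ such that, under $\nu\otimes_\tau\tilde\nu$ and for all $\rho\ge\tau$ in $\mathcal T_t$,
\[
Y(\rho)\ge w(\rho,X(\rho))\quad\text{on }\{Y(\tau)\ge w(\tau,X(\tau))\}.
\]
\item We call $w$ a \emph{stochastic sub-solution}, and write $w\in\bU^-$, if $w(T,\cdot)\le g$ and the following holds. For all $(t,x,y)$, $\nu\in\Uc^t$ and $\tau\le\rho$ in $\mathcal T_t$, and every non-null $B\in\mathcal F^t_\tau$ contained in $\{Y(\tau)<w(\tau,X(\tau))\}$,
\[
\PP\big(Y(\rho)<w(\rho,X(\rho))\mid B\big)>0.
\]
\end{enumerate}
\end{definition}

By contraposition, the last requirement says that for every $B\in\mathcal F^t_\tau$,
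\begin{equation}\label{eq:back}
Y(\rho)\ge w(\rho,X(\rho))\text{ on }B\quad\Longrightarrow\quad Y(\tau)\ge w(\tau,X(\tau))\text{ on }B.
\end{equation}
Replacing $\tau$ by $(r\vee\tau)\wedge\rho$ for rational $r$ and using right-continuity, we find that for $w\in\bU^-$,
\begin{equation}\label{eq:path}
Y(\rho)\ge w(\rho,X(\rho))\text{ on }B\quad\Longrightarrow\quad Y(s)\ge w(s,X(s))\text{ for all }s\in[\tau,\rho],\text{ on }B.
\end{equation}

\begin{assumption}\label{as:nonempty}
There exist $w_+\in\bU^+$ and $w_-\in\bU^-$.
\end{assumption}

Let $u^+:=\inf_{w\in\bU^+}w$ and $u^-:=\sup_{w\in\bU^-}w$. The first is USC and the second is LSC. Definition \ref{def:semi} with $\tau=t$ and $\rho=T$ gives
\begin{equation}\label{eq:sandwich}
w_-\le u^-\le u\le u^+\le w_+.
\end{equation}

By a \emph{feedback} we mean a locally Lipschitz map from an open subset of $\D\times\R\times\R^d$ to $U$.

\begin{assumption}\label{as:reg}
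Let $\psi\in C(\D)$ and $\eta>0$, and suppose that $\Nc_{0,\eta}(\cdot,\psi)\ne\emptyset$ near $\xi_0=(t_0,x_0,y_0,p_0)$. Then, for every $v_0\in\Nc_{0,\eta}(\xi_0,\psi)$ and $\eps>0$, some feedback $\hat\nu$ defined near $\xi_0$ satisfies $\hat\nu(\cdot)\in\Nc_{0,\eta}(\cdot,\psi)$ and $\|\hat\nu(\xi_0)-v_0\|\le\eps$.
\end{assumption}

\subsection{The Two Additional Conditions}

Call a feedback $\hat\nu$ \emph{admissible} if $\hat\nu(\xi(\cdot))\in\Uc^t$ for every $t$ and every $\mathbb F^t$-predictable process $\xi$ with values in a compact subset of its domain.

\medskip\noindent\textbf{Condition (A).} The feedbacks in Assumption \ref{as:reg} can be chosen admissible.

\medskip\noindent\textbf{Condition (D) at $(\Theta_0,\vp)$.} There are $r>0$ and a neighborhood $\Vc$ of $(\Theta_0,\vp)$ with the following property. Each admissible control $\nu$ has a constant $K\ge0$ such that, $\PP\otimes ds$-a.e.,
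\[
F^{\nu(s)}(\Theta)\le K\big(1+|N^{\nu(s)}(\Theta)|^2\big)\quad\text{for all }(\Theta,\psi)\in\Vc\text{ with }\nu(s)\in\Nc_{\infty,-r}(\Theta,\psi).
\]

\begin{remark}\label{rem:auto}
Condition (A) is automatic for $\Uc^t_0$ and $\Uc^t_\infty$. For $\Uc^t_{\rm BL}$, it holds if the feedbacks can be taken locally bounded uniformly in $e$, for instance if $E$ is finite. By the growth bounds in Assumption \ref{as:coeff}, Condition (D) holds everywhere in each of the following cases:
\begin{enumerate}
\item $\Uc^t\subset\Uc^t_\infty$ for all $t$;
\item $\|v\|/(1+|N^v(\Theta)|)$ is locally bounded in $\Theta$, uniformly in $v$;
\item $\mu_X$, $\sigma_X$ and $\mu_Y^+/(1+|\sigma_Y|^2)$ are locally bounded, uniformly in $v$.
\end{enumerate}
The third case includes the growth condition of \cite{BN}. Section \ref{sec:control} gives one more case.
\end{remark}

\section{Viscosity Property in $\Di$}\label{sec:interior}

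For $f_1,f_2\in C(\D)$, denote the closed region above $f_1$ and below $f_2$ by
\[
S(f_1,f_2):=\{(t,x,y)\in\D\times\R:\ f_1(t,x)\le y\le f_2(t,x)\}.
\]

\begin{lemma}\label{lem:lattice}
The minimum of two elements of $\bU^+$ is in $\bU^+$. The maximum of two elements of $\bU^-$ is in $\bU^-$.
\end{lemma}

\begin{proof}
The second claim is immediate from \eqref{eq:back}. For the first, let $\tilde\nu_1,\tilde\nu_2$ be the controls that $w_1,w_2$ provide at $\tau$. Use $\tilde\nu_1$ on $\{w_1(\tau,X(\tau))\le w_2(\tau,X(\tau))\}$ and $\tilde\nu_2$ elsewhere. After $\tau$ this is the admissible control $\tilde\nu_1\otimes_{\tau'}\tilde\nu_2$, where $\tau'=T$ on that event and $\tau'=\tau$ off it.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $\psi_1\le\psi_2\le\cdots$ be continuous on $\D$, with $S(\psi_1,w_+)$ bounded. Suppose that $\lim_k\psi_k\ge u^+$ on $\D$, with equality exactly at $(t_0,x_0)$. Then, for every open $G\ni(t_0,x_0,u^+(t_0,x_0))$, there is $w\in\bU^+$ such that $S(\psi_k,w)\subset G$ for all large $k$. The symmetric statement holds for $u^-$, a non-increasing sequence, and the sets $S(w,\psi_k)$ with $w\in\bU^-$.
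\end{lemma}

\begin{proof}
The closed sets $S(\psi_k,w)\setminus G$, for $k\ge1$ and $w\in\bU^+$, have empty intersection, and one of them is compact. So finitely many of them have empty intersection. Take the largest of their indices $k$ and the minimum of their functions $w$, which is in $\bU^+$ by Lemma \ref{lem:lattice}.
\end{proof}

\begin{lemma}[Lowering a super-solution]\label{lem:lower}
Let $w\in\bU^+$ and $\psi\in C^{1,2}(\D)$, with $\psi(T,\cdot)\ge g$. Let $G$ be a bounded open set containing $S(\psi,w)$, and let $\hat\nu$ be an admissible feedback. Suppose that at each $(t,x,y)$ in the closure of $G$, the value $v=\hat\nu(t,x,y,D\psi(t,x))$ is defined and satisfies
\begin{equation}\label{eq:good}
v\in\Nc_{0,0}(\Theta_\psi,\psi),\qquad F^v(\Theta_\psi)\ge\partial_t\psi.
\end{equation}
Then $w\wedge\psi\in\bU^+$.
\end{lemma}

\begin{proof}
The function $w\wedge\psi$ is continuous, equals $w$ off a compact set, and dominates $g$ at time $T$. Fix $(t,x,y)$, $\nu$ and $\tau$. After $\tau$, apply $\hat\nu(s,Z(s-),D\psi(s,X(s-)))$ up to and including the time
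\[
\theta:=\inf\{s\ge\tau:\ (s,Z(s))\notin G\ \text{ or }\ Y(s)\ge w(s,X(s))\}\wedge T.
\]
After $\theta$, apply the control that $w$ provides at $\theta$. The closed-loop equation has a unique strong solution up to $\theta$, because its drift and volatility are Lipschitz in the state on the closure of $G$ and there are finitely many jumps. The resulting control is a concatenation of admissible controls. By \eqref{eq:gap}, \eqref{eq:comp} and \eqref{eq:good}, the gap $\Gamma$ is non-decreasing on $[\tau,\theta]$.

Consider the event $\{Y(\tau)\ge(w\wedge\psi)(\tau,X(\tau))\}$. Where $Y(\tau)\ge w(\tau,X(\tau))$, we have $\theta=\tau$, and $Y$ stays above $w$. On the rest of the event $\Gamma(\tau)\ge0$, so $Y$ stays above $\psi$ on $[\tau,\theta]$. If $\theta<T$, then by right-continuity one of the two conditions defining $\theta$ holds at $\theta$. Since $\Gamma(\theta)\ge0$ and $S(\psi,w)\subset G$, the first condition implies the second. So $Y(\theta)\ge w(\theta,X(\theta))$, and $Y$ stays above $w$ on $[\theta,T]$.
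\end{proof}

The next lemma replaces the change of measure.

\begin{lemma}[Raising a sub-solution]\label{lem:raise}
Let $w\in\bU^-$, $\psi\in C^{1,2}(\D)$ and $\eps\in\,]0,1]$, with $\psi(T,\cdot)\le g$ and $\psi\le w+\eps$ on $\D$. Suppose that each admissible $\nu$ has a constant $K\ge0$ such that, $\PP\otimes ds$-a.e. and at all points of $S(w,\psi)$,
\begin{equation}\label{eq:bad}
\nu(s)\in\Nc_{\infty,-\eps}(\Theta_\psi,\psi)\quad\Longrightarrow\quad F^{\nu(s)}(\Theta_\psi)-\partial_t\psi\le K|N^{\nu(s)}(\Theta_\psi)|^2.
\end{equation}
Then $w\vee\psi\in\bU^-$.
\end{lemma}

\begin{proof}
Continuity, growth and the terminal inequality are clear, so we check \eqref{eq:back}. Let $Y(\rho)\ge(w\vee\psi)(\rho,X(\rho))$ on $B\in\mathcal F^t_\tau$. By \eqref{eq:path},
\begin{equation}\label{eq:floor}
Y\ge w(\cdot,X),\quad\text{and hence}\quad\Gamma\ge-\eps,\qquad\text{throughout $[\tau,\rho]$, on $B$.}
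\end{equation}
It remains to show that $\Gamma(\tau)\ge0$ on $B$. Define the stopping time $\theta:=\inf\{s\ge\tau:\Gamma(s)\ge0\}$ on $B$, and $\theta:=\tau$ off $B$. On $B$ we have $\theta\le\rho$ and $\Gamma(\theta)\ge0$.

For $s\in\,]\tau,\theta]$, we have $(s,Z(s-))\in S(w,\psi)$ and $-\eps\le\Gamma(s-)\le0$. By \eqref{eq:floor}, every jump of $\Gamma$ on this interval is therefore at least $-\eps$. Now \eqref{eq:comp} and \eqref{eq:bad} give
\[
a\le K|\pi|^2\qquad\PP\otimes ds\text{-a.e. on }]\tau,\theta].
\]

Let $j:=2K+3$ and $f(r):=\max\{-r,0\}^j$, a $C^2$ function. Almost everywhere on $]\tau,\theta]$,
\[
f'(\Gamma)a+\tfrac12f''(\Gamma)|\pi|^2=j|\Gamma|^{j-2}\big((K+1)|\pi|^2-|\Gamma|a\big)\ge0.
\]
Put $V(s):=e^{cs}f(\Gamma(s))$. This process is nonnegative, so it loses at most $V(s-)$ at a jump of $\Lambda$. It\^o's formula gives, for $s\ge\tau$,
\[
V(s\wedge\theta)-V(\tau)\ \ge\ \int_\tau^{s\wedge\theta}e^{cr}f'(\Gamma(r-))\pi^\top dW_r-\int_{]\tau,s\wedge\theta]}V(r-)\,(d\Lambda_r-c\,dr).
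\]
The right side is a local martingale. The left side vanishes off $B$, and on $B$ its absolute value is at most $e^{cT}$ by \eqref{eq:floor}. Localization and dominated convergence yield $\EE[\mathbf 1_BV(\tau)]\le\EE[\mathbf 1_BV(\theta)]=0$. Hence $\Gamma(\tau)\ge0$ on $B$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:jumps}--\ref{as:nonempty} hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:reg} and Condition (A), $u^+$ is a USC viscosity sub-solution of \eqref{eq:sub}.
\item[(ii)] If Condition (D) holds wherever $H^*<\infty$, then $u^-$ is an LSC viscosity super-solution of \eqref{eq:super}. More generally, \eqref{eq:super} holds for each test function $\vp$ and contact point $(t_0,x_0)$ such that (D) holds at $(\Theta_\vp(t_0,x_0,\vp(t_0,x_0)),\vp)$.
\end{enumerate}
For $\Uc^t=\Uc^t_\infty$, Conditions (A) and (D) may be omitted. For $\Uc^t=\Uc^t_0$, Condition (A) may be omitted.
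\end{theorem}

\begin{proof}
The last two sentences follow from Remark \ref{rem:auto}. Given a test function $\vp$ and a contact point $(t_0,x_0)\in\Di$, write
\[
\zeta_0:=(t_0,x_0,\vp(t_0,x_0)),\qquad\Theta_0:=\Theta_\vp(\zeta_0),\qquad h(x):=|x-x_0|^{n_0},
\]
where $n_0\ge4$ is even and exceeds the growth exponents of $w_+$ and $w_-$.

\medskip\noindent\textbf{Step 0 (Strict contact).}
Let $\vp$ touch $u^+$ from above, and let $\iota>0$. By \eqref{eq:sandwich} and continuity, $\vp\ge w_-$ on $\D$. So $\vp+\iota h-w_+\to\infty$ as $|x|\to\infty$, uniformly in $t$. For large $C>0$, the function
\[
\phi:=\vp+\iota h+C(t-t_0)^2
\]
therefore exceeds $w_+$ on $\DT$, and Lemma \ref{lem:loc} applies to $\psi_k:=\phi-1/k$. If $\vp$ touches $u^-$ from below, take instead $\phi:=\vp-\iota h-C(t-t_0)^2$ and $\psi_k:=\phi+1/k$. In both cases $\Theta_\phi(\zeta_0)=\Theta_0$ and $\partial_t\phi(t_0,x_0)=\partial_t\vp(t_0,x_0)$.

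\medskip\noindent\textbf{Step 1 ($u^+$ is a sub-solution).}
Suppose that $H_*\vp(t_0,x_0)>\partial_t\vp(t_0,x_0)$. Then there are $\eta,\iota>0$ such that
\[
H_{0,\eta}(\Theta,\vp+\iota h)>\partial_t\vp(t_0,x_0)\quad\text{for all $\Theta$ near $\Theta_0$}.
\]
Take $\phi$ and $\psi_k$ from Step 0. The sets $\Nc_{0,\eta}(\cdot,\phi)$ are nonempty near $\Theta_0$, and some $v_0\in\Nc_{0,\eta}(\Theta_0,\phi)$ has $F^{v_0}(\Theta_0)>\partial_t\phi(t_0,x_0)$. By Assumption \ref{as:reg}, Condition (A) and the continuity of $F$, there are an admissible feedback and an open ball $G\subset\{t<T\}$ about $\zeta_0$ such that \eqref{eq:good} holds for $\phi$ on the closure of $G$. It then holds for every $\psi_k$.

Lemma \ref{lem:loc} gives $w\in\bU^+$ and $k$ with $S(\psi_k,w)\subset G$. Since $G$ misses $\{t=T\}$, we have $\psi_k>w\ge g$ on $\DT$. By Lemma \ref{lem:lower}, $w\wedge\psi_k\in\bU^+$. This contradicts $\psi_k(t_0,x_0)<u^+(t_0,x_0)$.

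\medskip\noindent\textbf{Step 2 ($u^-$ is a super-solution).}
Suppose that $H^*\vp(t_0,x_0)<\ell<\partial_t\vp(t_0,x_0)$ for some $\ell\in\R$, and that (D) holds at $(\Theta_0,\vp)$. Choose $\eps\in\,]0,1]$ and an open neighborhood $\Vc$ of $(\Theta_0,\vp)$ so small that $H_{\eps,-\eps}\le\ell$ on $\Vc$ and (D) holds on $\Vc$ with $r=\eps$. For an admissible $\nu$ with constant $K$, put $K':=K+(K+|\ell|)/\eps^2$. Then, $\PP\otimes ds$-a.e.,
\begin{equation}\label{eq:quad}
F^{\nu(s)}(\Theta)\le\ell+K'|N^{\nu(s)}(\Theta)|^2\quad\text{for all }(\Theta,\psi)\in\Vc\text{ with }\nu(s)\in\Nc_{\infty,-\eps}(\Theta,\psi).
\end{equation}
Indeed, this follows from $H_{\eps,-\eps}\le\ell$ when $|N^{\nu(s)}(\Theta)|\le\eps$, and from (D) otherwise.

Choose $\iota>0$ with $(\Theta_0,\vp-\iota h)\in\Vc$, and take $\phi$ and $\psi_k$ from Step 0. Let $G\subset\{t<T\}$ be an open ball about $\zeta_0$, of diameter less than $\eps$, on which $(\Theta_\phi,\vp-\iota h)\in\Vc$ and $\partial_t\phi\ge\ell$. By \eqref{eq:quad}, every $\psi_k$ satisfies \eqref{eq:bad} on $G$, with the constant $K'$.

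Lemma \ref{lem:loc} gives $w\in\bU^-$ and $k$ with $S(w,\psi_k)\subset G$. Since $G$ has diameter less than $\eps$, we have $\psi_k\le w+\eps$ on $\D$. Since $G$ misses $\{t=T\}$, we have $\psi_k<w\le g$ on $\DT$. By Lemma \ref{lem:raise}, $w\vee\psi_k\in\bU^-$. This contradicts $\psi_k(t_0,x_0)>u^-(t_0,x_0)$.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in \cite[Appendix B]{BL} bounds a local super-martingale from below by a negative multiple of its density process and then invokes Fatou's lemma. This is justified if the density is a true martingale, but not in general. In our proof, (D) serves only in the last paragraph of Lemma \ref{lem:raise}. Suppose that one knows instead that $\Gamma$ is a local super-martingale on $[\tau,\theta]$ under an equivalent probability, which is what a true martingale density provides. Then that paragraph can be replaced by \eqref{eq:floor} and Fatou's lemma.
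\end{remark}

\section{Boundary Conditions}\label{sec:boundary}

The same lemmas apply at the terminal time. We regard $\vp\in C^2(\R^d)$ as a function on $\D$ that does not depend on $t$.

\begin{theorem}\label{thm:boundary}
Let Assumptions \ref{as:jumps}--\ref{as:nonempty} hold. Let $\vp\in C^2(\R^d)$, $\zeta_0=(T,x_0,\vp(x_0))$ and $\Theta_0=\Theta_\vp(\zeta_0)$. Then $\vp(x_0)=g(x_0)$ in each of the following cases.
\begin{enumerate}
\item[(i)] The function $g$ is USC, Assumption \ref{as:reg} and (A) hold, $\vp\ge u^+(T,\cdot)$ with equality at $x_0$, and $\Nc_{0,\eta}\ne\emptyset$ near $(\Theta_0,\vp)$ for some $\eta>0$.
\item[(ii)] The function $g$ is LSC, $\vp\le u^-(T,\cdot)$ with equality at $x_0$, $H^*(\Theta_0,\vp)<\infty$, and (D) holds at $(\Theta_0,\vp)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $u^-(T,\cdot)\le g\le u^+(T,\cdot)$. Let $h$ be as in the proof of Theorem \ref{thm:main}.

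(i) Suppose that $\vp(x_0)>g(x_0)$. For small $\iota>0$, put $\psi_k:=\vp+\iota h+k(T-t)-1/k$. Assumption \ref{as:reg} and (A) give an admissible feedback that satisfies the first part of \eqref{eq:good}, for all $k$, on the closure of an open ball $G\subset\{y>g(x)\}$ about $\zeta_0$. The second part holds for large $k$, because $\partial_t\psi_k=-k$. Lemma \ref{lem:loc} gives $w\in\bU^+$ with $S(\psi_k,w)\subset G$ for large $k$. At each point of $\DT$, either $\psi_k>w$ or the graph of $\psi_k$ lies in $G$. In both cases $\psi_k\ge g$. Lemma \ref{lem:lower} now contradicts $\psi_k(T,x_0)<u^+(T,x_0)$.

(ii) Suppose that $\vp(x_0)<g(x_0)$. Fix a real $\ell>H^*(\Theta_0,\vp)$, and obtain $\eps$, $\Vc$, \eqref{eq:quad} and $\iota$ as in Step 2 above. Put $\psi_k:=\vp-\iota h-k(T-t)+1/k$. Let $G\subset\{y<g(x)\}$ be an open ball about $\zeta_0$, of diameter less than $\eps$, on which $(\Theta_{\vp-\iota h},\vp-\iota h)\in\Vc$. Then \eqref{eq:bad} holds on $G$ for $k\ge\ell$. Lemma \ref{lem:loc} gives $w\in\bU^-$ with $S(w,\psi_k)\subset G$ for large $k$. As before, this implies $\psi_k\le w+\eps$ and $\psi_k(T,\cdot)\le g$. Lemma \ref{lem:raise} now contradicts $\psi_k(T,x_0)>u^-(T,x_0)$.
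\end{proof}

Theorem 4.1 of \cite{BL} concerns instead the upper limit $u^+(T-,\cdot)$ and the lower limit $u^-(T-,\cdot)$, taken from within $\Di$. Theorem \ref{thm:boundary} is not a proof of that statement, whose sub-solution half fails in Example \ref{ex:T}.

\section{Stochastic Control as a Stochastic Target Problem}\label{sec:control}

Let $g$ be bounded and continuous, and let the coefficients of $X$ depend only on a finite-dimensional control $v_1\in U_1$. Following \cite{BD} and \cite[Section 6]{BL}, one associates with the minimization of $\EE[g(X(T))]$ the target problem with controls $v=(v_1,\alpha,\gamma)\in U_1\times\R^d\times\mathbb L^2(E,\hat m;\R^I)$ and
\[
dY=\alpha^\top dW+\sum_i\int_E\gamma_i(s,e)\big(\lambda_i(ds,de)-m_i(de)ds\big).
\]
Put $d_i(e):=\psi(t,x+\beta_i(t,x,v_1,e))-\psi(t,x)$, which is bounded in $e$. The Hamiltonian of the control problem is $\mathbf H:=\sup_{v_1\in U_1}\mathbf F^{v_1}$, where
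\[
\mathbf F^{v_1}(\Theta,\psi):=-\mu_X^\top(t,x,v_1)p-\tfrac12\mathrm{Tr}[\sigma_X\sigma_X^\top(t,x,v_1)A]-\sum_i\int_Ed_i\,dm_i.
\]
As a supremum of continuous functions, $\mathbf H$ is LSC. Let $\mathbf H^*$ be its USC envelope. We recover the interior part of \cite[Theorem 6.1]{BL} with no added hypothesis.

\begin{theorem}
In this model, let Assumptions \ref{as:jumps} and \ref{as:coeff} hold, and let the admissible class be $\Uc^t_{\rm BL}$ or $\Uc^t_0$. Then, in $\Di$, $u^+$ is a viscosity sub-solution of $-\partial_t\vp+\mathbf H\vp\le0$, and $u^-$ is a viscosity super-solution of $-\partial_t\vp+\mathbf H^*\vp\ge0$.
\end{theorem}

\begin{proof}
The process $Y$ is a martingale, and it is constant when $\alpha=0$ and $\gamma=0$. So $\pm\|g\|_\infty\in\bU^\pm$. Since $J_i^{v,e}=\gamma_i(e)-d_i(e)$,
\[
F^v=\mathbf F^{v_1}-\sum_i\int_EJ_i^{v,e}\,m_i(de).
\]
For each $v_1$ we can choose $\alpha$ and $\gamma$ so that $N^v=0$ and $J_i^{v,e}\equiv\eta$. Therefore $H_{\eps,\eta}=\mathbf H-c\eta$ for all $\eps\in[0,\infty]$, which gives $H_*=\mathbf H$ and $H^*=\mathbf H^*$. The case $\eps=\infty$ shows that $H_{\infty,-1}$ is bounded above near any point where $H^*<\infty$. So (D) holds at such points.

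To check Assumption \ref{as:reg} and (A), let $(v_1,\alpha,\gamma)\in\Nc_{0,\eta}(\xi_0,\psi)$. Since the $d_i$ are bounded, truncating each $\gamma_i$ at a high level preserves $\gamma_i\ge d_i+\eta$. Add a small positive constant to each truncated component and call the result $\gamma'$. It is as close to $\gamma$ in $\mathbb L^2$ as we wish. The inequalities $\gamma_i'\ge d_i+\eta$ hold near $\xi_0$, because $d_i$ is continuous in $(t,x)$ uniformly in $e$. So $\hat\nu(t,x,y,p):=(v_1,\sigma_X^\top(t,x,v_1)p,\gamma')$ is a feedback of the required kind, and it is admissible because $\gamma'$ is bounded. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}

Under Conditions (A) and (D), the interior viscosity property of the stochastic Perron envelopes follows from compactness, It\^o's formula and the compensation formula. Neither condition can simply be removed. We leave open which equation $u^-$ satisfies where (D) fails, and which terminal condition the limits $u^\pm(T-,\cdot)$ satisfy in the presence of jumps.

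\appendix
\section{Counterexamples}

Each example has $d=1$, uses the class $\Uc^t_{\rm BL}$, and satisfies all the hypotheses of the statement in \cite{BL} that it contradicts. The two definitions of the jump constraint in Remark \ref{rem:conv} coincide in all three.

\begin{example}[The super-solution property fails without (D)]\label{ex:D}
Fix $\kappa\in[0,\frac12[$; the value $\kappa=0$ already gives a counterexample. Take one Poisson process with $E=\{0\}$, and let $b=\beta=0$, so that $\Uc^t_{\rm BL}=\Uc^t_0$. Let $U_1=\R$, $g=0$ and
\[
dX=\nu_1\,ds,\qquad dY=\big[(1-|X|-|Y|)^++(1+|\nu_1|)^\kappa-1\big]dW.
\]
Since $Y$ is a martingale, $0\in\bU^-$. The zero control shows that $1\in\bU^+$.

We claim that $u(t,0)\le0$ for $t<T$. Start from $(0,y)$ with $y>0$. Let $R:=4^{1/(1-2\kappa)}$ and $c_j:=c_0R^j$, where $c_0\ge\max\{1,1/(T-t)\}$. Stage $j\ge0$ begins when $Y$ first reaches $2^{-j}y$, provided that $X$ has not yet reached $1$. Use $\nu_1=c_j$ during stage $j$. Once $X=1$, use $\nu_1=0$, which freezes the state.

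All the stages together last at most $1/c_0\le T-t$. Stage $j$ lasts at most $1/c_j$, and $\sigma_Y^2\le2c_j^{2\kappa}$ during it. By Doob's inequality, the conditional probability of passing from stage $j$ to stage $j+1$ is at most
\[
\frac{2c_j^{2\kappa-1}}{(2^{-j-1}y)^2}=\frac{8c_0^{2\kappa-1}}{y^2}\le\frac1{2R},
\]
if $c_0$ is large. So there are almost surely finitely many stages, and $Y(T)>0$. The control is admissible, because
\[
\EE\int_t^T\nu_1^2\,ds\le\sum_{j\ge0}c_j(2R)^{-j}=2c_0.
\]
This proves the claim.

By \eqref{eq:sandwich}, $\vp\equiv0$ touches $u^-$ from below at $(t,0)$. But $|N^v|\ge\frac12$ for all $v$ when $|x|+|y|\le\frac12$. Hence $H^*\vp(t,0)=-\infty$, and \eqref{eq:super} fails.

For $\kappa>0$ we have $F^v=-v_1p\le|p|(1+|N^v|)^{1/\kappa}$. Since $1/\kappa$ can be any number above $2$, the exponent in (D) cannot be increased.
\end{example}

\begin{example}[The sub-solution property fails without (A)]\label{ex:A}
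Let $I=2$, $n=1$, $E=\,]0,1]$ and $m_1(de)=m_2(de)=e^2de$. Let $X$ be constant, $g=0$, $\mu_Y=1$, $\sigma_Y=0$ and
\[
b_1=e\,v_2(e)-(1-y)^+,\qquad b_2=v_2(e).
\]
The function $e\mapsto1/e$ lies in $\mathbb L^2(\hat m)$. Adding $|y-y_0|/e$ to the second component of a given $v_0$ produces the feedback required in Assumption \ref{as:reg}. The choice $v_2(e)=(1+(1-y)^+)/e$ shows that $\Nc_{0,1}$ is never empty, so $H_*\equiv1$. The zero control shows that $1\in\bU^+$. The function $t-T$ is in $\bU^-$, because with positive conditional probability no jump occurs after a given stopping time.

Let $t<T$, $y<1$ and $\nu\in\Uc^t_{\rm BL}$. Then $|\nu_2|$ is bounded by a constant at the atoms of $\lambda_2$. Since $m_1=m_2$, the compensation formula gives the same bound at the atoms of $\lambda_1$. With positive probability, $\lambda_2$ has no atom after $t$ and $\lambda_1$ has exactly $j$, all in $]t,t+\delta[\,\times\,]0,\delta[$. Each of these jumps nearly doubles $1-Y$. So, on this event,
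\[
Y(T)=1-2^j(1-y)+T-t+O(\delta),
\]
which is negative if we take $j$ large and then $\delta$ small. Thus $u\ge1$ on $\Di$, and so $u^+=1$ on $\Di$. The test function $\vp\equiv1$ violates \eqref{eq:sub}.
\end{example}

\begin{example}[Theorem \ref{thm:boundary}(i) fails for $u^+(T-,\cdot)$]\label{ex:T}
Take one Poisson process $\Lambda$ of rate $1$, controls $(\vartheta,\alpha)\in U_1=\R^2$, $g(x)=2(1-|x|)^+$ and
\[
dX=\vartheta\,ds-X(s-)\,d\Lambda,\qquad dY=\alpha\,dW+d\Lambda.
\]
Constant feedbacks verify Assumption \ref{as:reg} and (A). For $s\ge\tau$, put $M(s):=e^{s-\tau}\mathbf 1_{\{\Lambda(s)=\Lambda(\tau)\}}$. Both $M$ and $MY$ are martingales on $[\tau,T]$, so $0\in\bU^-$ by \eqref{eq:back}.

Let $w\in\bU^+$ and $t<T$. Start from $y=w(t,x)$ with the control that $w$ provides at $\tau=t$. Then $Y(s-)+1\ge w(s,0)$ at every jump time. By the compensation formula, this holds for almost every $s$. Letting $s\uparrow T$ gives $Y(T)\ge g(0)-1=1$, and so $w(t,x)=\EE[M(T)Y(T)]\ge1$. On the other hand, the constant control $(k,0)$ shows that $\max\{1,g(x+k(T-t))\}$ is in $\bU^+$ for every $k$. Hence $u^+=1$ on $\Di$.

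The function $\vp\equiv1$ therefore touches $u^+(T-,\cdot)$ from above at $x_0=2$, and $\Nc_{0,1/2}\ne\emptyset$ near $(\Theta_0,\vp)$. In the notation of \cite{BL}, $\delta_*\vp(x_0)=1$. Nevertheless $\vp(x_0)>g(x_0)$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ST1} Soner, H.M., Touzi, N.: Dynamic programming for stochastic target problems and geometric flows. J. Eur. Math. Soc. \textbf{4}(3), 201--236 (2002)

\bibitem{ST2} Soner, H.M., Touzi, N.: Stochastic target problems, dynamic programming, and viscosity solutions. SIAM J. Control Optim. \textbf{41}(2), 404--424 (2002)

\bibitem{B} Bouchard, B.: Stochastic targets with mixed diffusion processes and viscosity solutions. Stochastic Process. Appl. \textbf{101}(2), 273--302 (2002)

\bibitem{M} Moreau, L.: Stochastic target problems with controlled loss in jump diffusion models. SIAM J. Control Optim. \textbf{49}(6), 2577--2607 (2011)

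\bibitem{BET} Bouchard, B., Elie, R., Touzi, N.: Stochastic target problems with controlled loss. SIAM J. Control Optim. \textbf{48}(5), 3123--3150 (2009/10)

\bibitem{BL} Bayraktar, E., Li, J.: Stochastic Perron for stochastic target problems. arXiv:1604.03906 (2016)

\bibitem{BS} Bayraktar, E., S\^{\i}rbu, M.: Stochastic Perron's method for Hamilton--Jacobi--Bellman equations. SIAM J. Control Optim. \textbf{51}(6), 4274--4294 (2013)

\bibitem{BL2} Bayraktar, E., Li, J.: On the controller-stopper problems with controlled jumps. arXiv:1609.03954 (2016)

\bibitem{BLgames} Bayraktar, E., Li, J.: Stochastic Perron for stochastic target games. Ann. Appl. Probab. \textbf{26}(2), 1082--1110 (2016)

\bibitem{BMN} Bouchard, B., Moreau, L., Nutz, M.: Stochastic target games with controlled loss. Ann. Appl. Probab. \textbf{24}(3), 899--934 (2014)

\bibitem{BN} Bouchard, B., Nutz, M.: Stochastic target games and dynamic programming via regularized viscosity solutions. Math. Oper. Res. \textbf{41}(1), 109--124 (2016)

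\bibitem{BEI} Bouchard, B., Elie, R., Imbert, C.: Optimal control under stochastic target constraints. SIAM J. Control Optim. \textbf{48}(5), 3501--3531 (2010)

\bibitem{BDE} Bayraktar, E., Ding, H., Ekren, I.: Target-generated Dirichlet problems in state-constrained stochastic control. arXiv:2610.05687 (2026)

\bibitem{K} Kobylanski, M.: Backward stochastic differential equations and partial differential equations with quadratic growth. Ann. Probab. \textbf{28}(2), 558--602 (2000)

\bibitem{JS} Jacod, J., Shiryaev, A.N.: Limit Theorems for Stochastic Processes, second edn. Springer, Berlin (2003)

\bibitem{BD} Bouchard, B., Dang, N.M.: Optimal control versus stochastic target problems: an equivalence result. Systems Control Lett. \textbf{61}(2), 343--346 (2012)

\end{thebibliography}
\end{document}
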